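# The number of Hestenes iterations in the inexact Newton interior-point method at a degenerate solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the inexact Newton interior-point method in which each linear system is solved by Hestenes' multiplier scheme, with a fixed penalty, a zero initial multiplier step and a relative residual test. We ask how many inner iterations are needed near a solution with nonunique multipliers, where the contraction factor of the scheme tends to one. We assume strict complementarity, second-order sufficiency, a large enough penalty, and independent active inequality gradients (as with box constraints). Nothing is assumed about the equality gradients.

For a constant centering parameter σ and inner tolerance δ there is a sharp threshold. It is δ² < σ(2σ−1) if the perturbation is based on the duality measure, and σ²+δ² > 1/4 if it is based on the Karush–Kuhn–Tucker residual. When it holds, the inner iteration count is bounded along every run converging to such a solution. When the inequality is strictly reversed, the count grows geometrically on a strictly feasible linear program, for every penalty and an open set of starting points.

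We also give a two-stage parameter rule. With it, every bounded run with vanishing residual and limit points of the above kind converges superlinearly, using O(log log(1/ε)) factorizations and O(log(1/ε)) inner iterations to reach accuracy ε.

## 1. Introduction

Discretized optimal control problems lead to large nonlinear programs with equality and box constraints. For their Karush–Kuhn–Tucker (KKT) systems, Bonettini, Galligani and Ruggiero [2] proposed an inexact version of the Newton interior-point (IP) method of [5]. Each outer iteration computes one Cholesky factorization and reuses it in Hestenes' scheme [10], until the inner residual is at most δ times the KKT residual. They observed that very few inner iterations are usually enough.

This is easily explained when the active constraint gradients are independent, because the scheme then contracts uniformly. But independence fails, for example, as soon as the active state bounds outnumber the free controls. At such a degenerate solution the contraction factor tends to one for every fixed penalty. Does the number of inner iterations remain bounded all the same?

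Earlier work does not seem to address this question. The same augmented matrix underlies the method of Golub and Greif [7] and the solver HyKKT [14]. The spectral clustering result of [14] concerns one system with full-rank constraints and a growing penalty, and nearly dependent constraints are a recognized difficulty [12]. In [11] degeneracy is handled by an outer augmented Lagrangian loop whose penalty may increase. Fast local convergence of IP methods with dependent constraints is proved in [13,15], under constraint qualifications and with exact linear algebra. Stabilized SQP [16] lets the reciprocal of the penalty tend to zero. The method of multipliers needs no constraint qualification, but the rate proved in [6] for a fixed penalty is linear. The motion of IP iterates along a solution set is studied in [3,9], without reference to an inner solver.

Section 2 specifies the method. Section 3 states our assumptions A1–A3: strict complementarity, independent active inequality gradients, and second-order sufficiency with a large enough penalty. It then shows that the slow part of Hestenes' scheme moves the multiplier along the gradient of the logarithmic barrier of the multiplier set. Section 4 derives the thresholds for convergent runs with constant parameters, and the exact growth rate on an open set of runs beyond them. Section 5 shows that parameters of the kind proposed in [2] for superlinear convergence are very expensive away from the analytic center of the multiplier set, and gives a rule that avoids this cost. All results are asymptotic and assume exact arithmetic.

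Throughout, ‖·‖ is the Euclidean or spectral norm, and $e$ is a vector of ones.

## 2. The Newton IP method with Hestenes' scheme

Consider the problem
$$\min f(x),\qquad g_1(x)=0,\qquad g_2(x)\ge 0,$$
with $m\ge1$ inequalities and locally Lipschitz second derivatives. Let $y,z$ be the multipliers, $s$ the slacks, and $v=(x,y,z,s)$. Put $B=-\nabla g_1$, $C=-\nabla g_2$, $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$, and let $Q$ be the Hessian of the Lagrangian. The KKT conditions are $H(v)=0$, $s,z\ge0$, where
$$H=(H_1,w),\qquad H_1=(\nabla f+By+Cz,\;-g_1,\;s-g_2),\qquad w=SZe .$$

Write $h=\|H\|$ and $\mu=s^Tz/m$. For fixed $\gamma_1\in(0,1)$ and $\gamma_2>0$, the centrality conditions of [2,5] define
$$\Omega=\{v:\ s,z>0,\ \ \min_i w_i\ge\gamma_1\mu,\ \ m\mu\ge\gamma_2\|H_1\|\}.$$
In Ω we have
$$\sqrt m\,\mu\le h\le(1+1/\gamma_2)\,m\mu. \tag{1}$$

We consider both ends of the range of perturbation parameters allowed in [2] (see also [4]):
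$$\text{Rule 1: }\ \rho=\sigma\mu,\qquad\qquad \text{Rule 2: }\ \rho=\sigma h/\sqrt m .$$
As in [2], the positive parameters σ, δ and $q=\delta/\sigma$ always satisfy
$$\sigma+\delta<1,\qquad q(1+\gamma_2)<1. \tag{2}$$

A direction with inner residual $r$ solves
$$\begin{aligned}
Q\Delta x+B\Delta y+C\Delta z&=-(\nabla f+By+Cz), & B^T\Delta x&=g_1+r,\\
s+\Delta s&=g_2-C^T\Delta x, & S\Delta z+Z\Delta s&=\rho e-w .
\end{aligned}\tag{3}$$
Eliminating $\Delta s$ and $\Delta z$ gives $A\Delta x+B\Delta y=\bar c$, with
$$A=Q+CS^{-1}ZC^T,\qquad \bar c=-(\nabla f+By+Cz)-CS^{-1}(\rho e-Zg_2).$$

For a penalty $\chi>0$ put $G=A+\chi BB^T$. Hestenes' scheme starts from $\Delta y^0=0$ and computes, for $j=1,2,\dots$,
$$G\Delta x^j=\bar c+\chi Bg_1-B\Delta y^{j-1},\qquad r^j=B^T\Delta x^j-g_1,\qquad \Delta y^j=\Delta y^{j-1}+\chi r^j. \tag{4}$$
Each iterate determines a solution $\Delta v^j$ of (3) with $r=r^j$, and
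$$r^{j+1}=Tr^j,\qquad T=I-\chi B^TG^{-1}B .$$
The scheme stops at the first index $J\ge1$ with
$$\|r^J\|\le\delta h, \tag{5}$$
and we set $\Delta v=\Delta v^J$.

Fix $\beta,\theta\in(0,1)$. A step length α is *acceptable* if
$$v+\alpha\Delta v\in\Omega,\qquad \|H(v+\alpha\Delta v)\|\le(1-\beta\alpha(1-\sigma-\delta))\,h .$$
The next iterate is $v^+=v+\alpha\Delta v$, where α is the first acceptable member of $1,\theta,\theta^2,\dots$. A subscript $k$ refers to the $k$th outer iteration.

We keep χ and the centrality constants fixed. (The safeguarded penalty formula of [2] is itself eventually constant when $\|A\|\to\infty$.) The zero start in (4) is our choice, since [2] leaves it open. We omit the cap on $J$ and the absolute floor in (5) used in the code of [2], since our aim is to find what (5) requires.

## 3. Analysis of the inner iteration

Let $v^*$ be a KKT point and $\mathcal A$ the set of active inequalities. A star denotes evaluation at $v^*$. We assume:

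- **A1** $s^*+z^*>0$;
- **A2** $C_{\mathcal A}^*$ has full column rank;
- **A3** $Q^*+\frac\chi2B^*B^{*T}$ is positive definite on the null space of $C_{\mathcal A}^{*T}$.

Condition A2 always holds for box constraints with distinct bounds. Given A1, Finsler's lemma shows that A3 holds for all large χ exactly when the second-order sufficient condition holds. The factor 1/2 is the usual one for the method of multipliers [1].

Let $P$ be the orthogonal projector onto
$$\mathcal N=\{y:\ B^*y\in\operatorname{range}C^*_{\mathcal A}\},$$
and define $E=EP$ by $B^*P+C^*_{\mathcal A}E=0$. The multipliers at $x^*$ are described by $y-y^*\in\mathcal N$ and $z_{\mathcal A}=z^*_{\mathcal A}+E(y-y^*)\ge0$. Put
$$d=E^TZ_{\mathcal A}^{-1}e,\qquad \Gamma=\|d\|,\qquad D=S_{\mathcal A}Z_{\mathcal A}^{-1},\qquad K=\chi E^TDE .$$
Thus $d$ is the gradient of $\sum_{i\in\mathcal A}\log z_i$ along the multiplier set. It vanishes only at an analytic center.

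Let the columns of $W^*$ be a basis of the null space of $C^{*T}_{\mathcal A}$, and set
$$\tilde B=W^{*T}B^*,\qquad \tilde G=W^{*T}Q^*W^*+\chi\tilde B\tilde B^T,\qquad T_*=I-\chi\tilde B^T\tilde G^{-1}\tilde B .$$
By A3, $\tilde G\succ\frac\chi2\tilde B\tilde B^T$. Hence the spectrum of $T_*$ lies in $(-1,1]$, and its fixed vectors form $\mathcal N$. Let $t_*<1$ be its norm on $\mathcal N^\perp$, and fix $t\in(t_*,1)$.

Note that $t_*\to0$ as $\chi\to\infty$. Indeed, if $\tilde G_0$ corresponds to one penalty $\chi_0$ satisfying A3, the eigenvalues of $T_*$ are $(1-\chi_0\lambda)/(1+(\chi-\chi_0)\lambda)$, where λ runs over those of $\tilde B^T\tilde G_0^{-1}\tilde B$.

In this section $v\in\Omega$ is sufficiently close to $v^*$. The constants in $O(\cdot)$, and generic positive constants $c$, do not depend on $v$, ρ or $j$. By A1 and (1), the $s_i$ with $i\in\mathcal A$ and the $z_i$ with $i\notin\mathcal A$ are of exact order $h$. The other components of $s,z$ are of order one. Parts (a) and (b) below are of a familiar type [8,17].

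**Proposition 1.** *Assume A1–A3, and let Π be the spectral projector of $T$ for the eigenvalues greater than $t$. Then:*

(a) $x-x^*=O(h)$;

(b) $G\succ0$, $\ G^{-1}=O(1)$, $\ G^{-1}C_{\mathcal A}=O(h)$, $\ G^{-1}BP=O(h)$;

(c) $\|T\|\le1$, $\ \|T(I-\Pi)\|\le t$, $\ \Pi=P+O(h)$, $\ (I-T)\Pi=K+O(h^2)$.

**Proof.** (a) Put $\tilde x=x-x^*$. By Taylor's formula, each of
$$B^{*T}\tilde x,\qquad C^{*T}_{\mathcal A}\tilde x,\qquad Q^*\tilde x+B^*(y-y^*)+C^*_{\mathcal A}(z_{\mathcal A}-z^*_{\mathcal A})$$
is $O(h)+o(\|\tilde x\|)$. Suppose $h/\|\tilde x\|\to0$ along a sequence $v\to v^*$. A limit point $\hat x$ of $\tilde x/\|\tilde x\|$ is then annihilated by $B^{*T}$ and $C^{*T}_{\mathcal A}$. Multiplying the third expression by $\hat x^T/\|\tilde x\|$ gives $\hat x^TQ^*\hat x=0$, contrary to A3.

(b) Write $G=G_0+C_{\mathcal A}D^{-1}C_{\mathcal A}^T$, where $G_0\to Q^*+\chi B^*B^{*T}$ as $v\to v^*$. Choose a basis $W\to W^*$ of the null space of $C_{\mathcal A}^T$. By A2 and A3 there is a bounded $Y$ with $C_{\mathcal A}^TY=I$ and $W^TG_0Y=0$. In the basis $(W\ Y)$ the quadratic form of $G$ is block diagonal with positive definite blocks, and
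$$G^{-1}=W(W^TG_0W)^{-1}W^T+Y(D^{-1}+Y^TG_0Y)^{-1}Y^T .$$
The last inverse is $D+O(h^2)$. Therefore
$$G^{-1}=O(1),\qquad G^{-1}C_{\mathcal A}=O(h),\qquad C_{\mathcal A}^TG^{-1}C_{\mathcal A}=D+O(h^2),\qquad T\to T_* .$$
By (a), $BP=-C_{\mathcal A}E+O(h)$, which gives the remaining estimate.

(c) Since $T\preceq I$ and $T\to T_*$, the two norm bounds hold and Π has the rank of $P$. The estimates just obtained give
$$(I-T)P=O(h),\qquad P(I-T)P=K+O(h^2).$$
For orthogonal projectors of equal rank, $\|\Pi-P\|=\|(I-\Pi)P\|$. This is at most $\|(I-T)P\|/(1-t)=O(h)$. Substituting $\Pi=P+O(h)$ in $(I-T)\Pi=\Pi(I-T)\Pi$ completes the proof. □

The inner residual therefore splits into a fast part and a slow part. The next result identifies the slow one.

**Proposition 2.** *Assume A1–A3 and fix $L>0$. For $0<\rho\le h$ and $1\le j\le L/h$, put*
$$\hat y^j=\chi\rho\sum_{i=0}^{j-1}(I-K)^id .$$
*Then, with constants depending on $L$,*
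$$(I-\Pi)r^j=O(ht^j), \tag{6}$$
$$\Pi r^j=\rho(I-K)^jd+O(h^2)=\rho d-E^TDE\,\hat y^j+O(h^2), \tag{7}$$
$$\Delta y^j=\hat y^j+O(h),\qquad \Delta z^j_{\mathcal A}=E\hat y^j+O(h). \tag{8}$$
*All other components of $\Delta v^j$ are $O(h)$.*

**Proof.** We have $\bar c=C_{\mathcal A}\,O(1)+O(h)$ and $g_1=O(h)$. By (4) and Proposition 1, $\Delta x^1$ and $r^1$ are $O(h)$, and (6) follows.

Summing the residuals gives $\Delta y^j=O(jh)=O(1)$ and $(I-\Pi)\Delta y^j=O(h)$. Hence $(I-P)\Delta y^j=O(h)$. Then $G^{-1}B\Delta y^{j-1}=O(h)$, so $\Delta x^j=O(h)$. The last two equations of (3) show that $\Delta s^j$ and the inactive part of $\Delta z^j$ are $O(h)$. The first equation and A2 then give $\Delta z^j_{\mathcal A}=E\Delta y^j+O(h)$. In particular $\Delta z^1=O(h)$.

By Taylor's formula and Proposition 1(a),
$$r^1=B^{*T}(x+\Delta x^1-x^*)+O(h^2),\qquad (s+\Delta s^1)_{\mathcal A}=-C^{*T}_{\mathcal A}(x+\Delta x^1-x^*)+O(h^2).$$
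The definition of $E$ and the last equation of (3) now yield
$$Pr^1=E^T(s+\Delta s^1)_{\mathcal A}+O(h^2)=E^TZ_{\mathcal A}^{-1}(\rho e-S_{\mathcal A}\Delta z^1_{\mathcal A})+O(h^2)=\rho d+O(h^2).$$
The same holds for $\Pi r^1$.

The matrices $I-(I-T)\Pi$ and $I-K$ have norm at most one and differ by $O(h^2)$. Their powers up to order $L/h$ therefore differ by $O(h)$. Since $\rho K=O(h^2)$, the first equality in (7) follows. The second is a geometric sum. Summing (6) and (7) gives (8). □

By Proposition 2, the Taylor remainder along $\Delta v^j$ satisfies, for $0<\alpha\le1$,
$$H(v+\alpha\Delta v^j)=(1-\alpha)H(v)+\alpha\,(0,r^j,0,\rho e)+O\big(\alpha^2h(h+\|\Delta y^j\|)\big). \tag{9}$$
In the second block the remainder is $O(h^2)$.

**Proposition 3.** *Assume A1–A3.*

(a) *Let the left-hand sides of (2) be bounded away from one, and let $J\le L/h$. Then $\alpha\in(0,1]$ is acceptable whenever $\alpha h(h+\|\Delta y\|)\le c\rho$.*

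(b) *If σ and δ are constant, then $J=O(1/h)$ and the step length is bounded away from zero. It equals one if $\|\Delta y\|$ is small enough.*

**Proof.** (a) First ignore the remainder in (9). The first centrality inequality then holds with margin $\alpha\rho(1-\gamma_1)$. By (1) and (5), the second holds with margin
$$\alpha(m\rho-\gamma_2\delta h)\ge\alpha m\rho\,(1-q(1+\gamma_2)).$$
The decrease condition holds with margin $\alpha(1-\beta)(1-\sigma-\delta)h$, and every product $s_iz_i$ is at least $\alpha\rho$. For small $c$ these margins absorb the remainder, for α and all shorter steps. By continuity $s$ and $z$ stay positive.

(b) The vector $d$ lies in the range of $K$, whose positive eigenvalues are at least $ch$. Choose $L$ so that $\|(I-K)^jd\|\le\delta/2$ for $j=\lfloor L/h\rfloor$. By (6) and (7), this $j$ passes the test (5) when $h$ is small. Now apply (a), using $\Delta y=O(1)$ and $\rho\ge ch$. □

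## 4. The number of inner iterations for constant parameters

In this section σ and δ are constant. The test (5) reads $\nu\le\ell$, where
$$\nu=\|r^J\|/\rho,\qquad \ell=\delta h/\rho .$$
By (6) and (7), $\|r^j\|/\rho$ quickly falls to about Γ and then decreases by $O(h)$ per iteration. So the cost depends on how Γ compares with ℓ. Define the following constants.

| | $\ell_*$ | $\omega$ | $\varkappa$ |
|---|---|---|---|
| Rule 1 | $q\sqrt{m/(1-q^2)}$ | $\sigma$ | $q^2$ |
| Rule 2 | $q\sqrt m$ | $\sqrt{\sigma^2+\delta^2}$ | $0$ |

Under Rule 2, $\ell\equiv\ell_*$. Under Rule 1, $\ell_*$ is the fixed point of the increasing contraction $F(\nu)=q\sqrt{m+\nu^2}$ on $[0,\infty)$, and $F'(\ell_*)=q^2$.

At a point $v^*$ with $\Gamma^*=\ell_*$, put
$$\kappa=\frac{\|(Z^*_{\mathcal A})^{-1}Ed^*\|^2}{\ell_*},\qquad \psi=\frac{\ell_*^3}{m\kappa},\qquad p=\varkappa(1-\omega)\psi,\qquad M=\begin{pmatrix}1-\omega&\omega\\ p&\varkappa-p\end{pmatrix}.$$
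Since $\Gamma^2=e^TZ_{\mathcal A}^{-1}Ed$, the Cauchy–Schwarz inequality gives $0<\psi\le1$. Thus $M$ is nonnegative, and positive under Rule 1.

Let $\Lambda=\Lambda(v^*)$ be the spectral radius of $M$. Componentwise, $M(1,\varkappa)^T\le(1-\omega+\omega\varkappa)(1,\varkappa)^T$, with equality if $\psi=1$. Hence
$$1-\omega\le\Lambda\le1-\omega+\omega\varkappa<1, \tag{10}$$
and the upper bound is attained when $\psi=1$.

We first describe one outer step near such a point. Put
$$a=\Gamma-\ell_*,\qquad b=\ell-\ell_*,\qquad u=\kappa\chi\rho J/\omega,$$
$$\eta(v)=\|v-v^*\|+\|w/\mu-e\|+\big|\,\|H_1\|/\mu-\ell_*\big| .$$

**Proposition 4.** *Assume A1–A3 and $\Gamma^*=\ell_*$. As $\eta(v)\to0$ in Ω, we have $\rho/\mu\to\omega$ and $a,b,u\to0$, and the unit step is taken. With $R$ denoting terms of size $o(u)+O(h)$,*
$$\|\Pi r^j\|/\rho-\ell_*=a-u+R\qquad(j=J,\text{ and }j=J-1\text{ if }J\ge2), \tag{11}$$
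$$a^+=a-\omega u+R, \tag{12}$$
$$b^+=\varkappa(1+o(1))(\nu-\ell_*)+pu+R. \tag{13}$$
*Moreover $v^+-v$, $\ \mu^+/\rho-1$, $\ w^+/\mu^+-e$ and $\|H_1^+\|/\mu^+-\nu$ are $O(u)$.*

**Proof.** Since $h/\mu\to\sqrt{m+\ell_*^2}$, both rules give $\rho/\mu\to\omega$ and $a,b\to0$. Also $D/\rho\to(Z^*_{\mathcal A})^{-2}/\omega$.

For bounded $\tau=\chi\rho j$ we have $\hat y^j=\tau d+O(\tau^2)$. So (7) gives
$$\|\Pi r^j\|/\rho=\Gamma-(\kappa/\omega+o(1))\,\tau+O(\tau^2+h). \tag{14}$$
Fix a small $\bar\tau>0$. By (6) and (14), the index $j=\lceil\bar\tau/(\chi\rho)\rceil$ passes the test once η is small. Hence $u\to0$, and (11) follows from (14). Since $\|\Pi r^J\|/\rho\le\nu\le\ell$, also $\nu\to\ell_*$.

Now let $\tau=\chi\rho J$. Since $J\ge1$, we have $h=O(u)$, so $\Delta v=O(u)$ by Proposition 2. The unit step is taken by Proposition 3, and the last assertion of the statement follows from (9).

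By (8), $\Delta z_{\mathcal A}=\tau Ed+R$. Thus $d^+=d-\tau E^TZ_{\mathcal A}^{-2}Ed+R$, and taking norms gives (12).

Under Rule 2, (13) is trivial. Under Rule 1, the last equation of (3) gives $\Delta s_{\mathcal A}=(\rho-\mu)Z_{\mathcal A}^{-1}e+o(h)$. The inactive indices contribute $O(h^2)$ to $\Delta s^T\Delta z$. Therefore
$$\frac{\mu^+}{\rho}=1+\frac{\Delta s^T\Delta z}{m\rho}=1-\Big(\frac1\omega-1\Big)\frac{\tau\ell_*^2}{m}+R=1-\frac{(1-\omega)\psi u}{\ell_*}+R .$$
By (9) and the remark following it,
$$\|H_1^+\|^2=\|r^J\|^2+O(h^3+h^2u^2).$$
Also $\|w^+\|^2=m(\mu^+)^2+\|w^+-\mu^+e\|^2$, and the last term is $O(h^2u^2)$. Consequently
$$\ell^+=q\,h^+/\mu^+=F(\nu\rho/\mu^+)+R=F\big(\nu+(1-\omega)\psi u\big)+R .$$
Expanding $F$ at $\ell_*$ gives (13). □

Formulas (11) and (12) explain the threshold. The inner iteration sees its residual fall by $u$, but Γ falls only by $\omega u$. Under Rule 2, an excess $a>0$ therefore decays like $(1-\omega)^k$. The effect of one inner iteration decays like $\omega^k$. The two rates balance at $\omega=1/2$.

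**Theorem 1.** *Let σ and δ be constant, and let $\{v_k\}$ converge to a KKT point $v^*$ satisfying A1–A3. Then $\alpha_k=1$ for large $k$, and $\Gamma^*\le\ell_*$. Furthermore:*

(a) *if $\Gamma^*<\ell_*$, then $\{J_k\}$ is bounded;*

(b) *if $\Gamma^*=\ell_*$ and $\Lambda<\omega$, then $\{J_k\}$ is bounded;*

(c) *if $\Gamma^*=\ell_*$ and $\Lambda\ge\omega$, then $\limsup J_k^{1/k}\le\Lambda/\omega$.*

**Proof.** By Proposition 3 the step lengths are bounded away from zero. Hence $\Delta v_k\to0$, and eventually $\alpha_k=1$. By (7) and (8),
$$\Gamma^*-o(1)\le\nu_k\le\ell_k .$$
By (9),
$$\mu_{k+1}/\rho_k\to1,\qquad w_k/\mu_k\to e,\qquad \|H_1(v_{k+1})\|/\mu_{k+1}=\nu_k+o(1).$$
Under Rule 1 the bounded sequence $\{\ell_k\}$ thus satisfies $\ell_{k+1}=F(\nu_k)+o(1)$. It follows that $\limsup\ell_k\le\ell_*$ and $\liminf\ell_k\ge F(\Gamma^*)$. Under either rule, then, $\Gamma^*\le\ell_*$, and strict inequality implies $\liminf\ell_k>\Gamma^*$.

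(a) By (6) and (7), $\|r^j_k\|/\rho_k\le\Gamma_k+O(t^j+h_k)$. So one fixed $j$ passes the test for all large $k$.

(b), (c) Now $\nu_k\to\ell_*$, so $\eta(v_k)\to0$. Proposition 4 applies, and $h_{k+1}/h_k\to\omega<1$. Summing (12) and using $a_k\to0$, we see that $U_k=\omega\sum_{i\ge k}u_i$ is finite and
$$a_k=(1+o(1))U_k+O(h_k). \tag{15}$$

Under either rule, $M$ has a left eigenvector $(1,\lambda)$ for Λ with $\lambda>0$. The eigenvector equations can be written as
$$\omega-\lambda p=1-\Lambda,\qquad \lambda\varkappa+1-\Lambda=\lambda\Lambda .$$
Put $\bar b_k=\max\{b_k,0\}$ and $V_k=U_k+\lambda\bar b_k$, so that $u_k=O(V_k)$. We use (11), (13), (15) and $\|\Pi r^J\|/\rho\le\nu\le\ell$. Up to errors $o(V_k)+O(h_k)$, they give
$$u_k\ge U_k-\bar b_k,\qquad \bar b_{k+1}\le\varkappa\bar b_k+pu_k .$$
Since $U_{k+1}=U_k-\omega u_k$, up to errors of the same size
$$V_{k+1}\le U_k+\lambda\varkappa\bar b_k-(1-\Lambda)u_k\le\Lambda V_k .$$
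Therefore
$$V_{k+1}/h_{k+1}\le(\Lambda/\omega+o(1))\,V_k/h_k+O(1).$$
Both claims follow, because $J_k=O(u_k/h_k)=O(V_k/h_k)$. □

The rate in (c) is attained near every point at which it exceeds one.

**Theorem 2.** *Let σ and δ be constant. Let $v^*$ satisfy A1–A3, $\Gamma^*=\ell_*$ and $\Lambda>\omega$. Then every neighborhood of $v^*$ contains a nonempty open set of starting points in Ω with the following property. The method converges to a KKT point $\bar v$ in that neighborhood, which satisfies A1–A3 and $\Gamma(\bar v)=\ell_*$, and*
$$\frac{h_{k+1}}{h_k}\to\omega,\qquad \frac{J_{k+1}}{J_k}\to\frac{\Lambda(\bar v)}{\omega}>1 .$$

**Proof.** *Step 1: an invariant region.* Let $(1,\zeta_*)^T$ be a right eigenvector of $M$ for Λ. Then $\Lambda=1-\omega+\omega\zeta_*$, and $0\le\zeta_*\le\varkappa$ by (10). The matrix $M$ acts on slopes by
$$\Phi(\zeta)=\frac{p+(\varkappa-p)\zeta}{1-\omega+\omega\zeta}.$$
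Since $\det M=\varkappa(1-\omega)(1-\psi)\ge0$, this function is nondecreasing and concave where its denominator is positive. Moreover $\Phi(1)=\varkappa$, $\Phi(\zeta_*)=\zeta_*$ and $\Phi'(\zeta_*)=\det M/\Lambda^2<1$.

So for small $\epsilon>0$, Φ maps $\mathcal I=[\zeta_*-\epsilon,\varkappa+\epsilon]$ into its interior. We also require $\varkappa+\epsilon<1$ and $\Lambda-\omega\epsilon>\omega$. Choose $\xi\in(0,1)$ with $\omega^\xi<\Lambda-\omega\epsilon$, and consider points of Ω with η small and
$$a>\mu^\xi,\qquad \zeta:=b/a\in\operatorname{int}\mathcal I. \tag{16}$$

At such points $h=o(a)$. By (11) and the stopping test, $u\ge ca$, so $J\ge ch^{\xi-1}$. By (6), the fast parts of $r^{J-1}$ and $r^J$ are then $O(h^2)$. Since $\|r^J\|\le\delta h<\|r^{J-1}\|$, (11) gives
$$u=a-b+o(a),\qquad \nu-\ell_*=b+o(a).$$
Substitution in (12) and (13) yields
$$(a^+,b^+)^T=M(a,b)^T+o(a). \tag{17}$$
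Thus $\zeta^+=\Phi(\zeta)+o(1)$ and $a^+/a=1-\omega+\omega\zeta+o(1)$, while $\mu^+/\mu\to\omega$.

It follows that there are $\eta_0>0$, $\theta_0<1$ and $c_0$ such that, if $\eta(v)\le\eta_0$ and (16) holds, then $v^+$ satisfies (16) and
$$a^+\le\theta_0a,\qquad \|v^+-v\|\le c_0a,\qquad \eta(v^+)\le\|v^+-v^*\|+c_0a .$$

*Step 2: the limit.* Let $v_0$ satisfy (16) with $\eta(v_0)$ small enough. Since $a_0=O(\eta(v_0))$, induction shows that these inequalities hold for all $k$. The iterates converge to a point $\bar v$ with $\|\bar v-v^*\|=O(\eta(v_0))$, and $a_k,\mu_k\to0$.

So $\bar v$ is a KKT point with $\Gamma(\bar v)=\ell_*$. By Proposition 1(a) its primal part is $x^*$. It therefore has the same $\mathcal A$ and $E$. By continuity it satisfies A1–A3 and $\Lambda(\bar v)>\omega$.

Measured from $\bar v$, $\eta(v_k)$ tends to zero. Hence (17) holds along the sequence with the matrix $M$ of $\bar v$. The corresponding Φ is nondecreasing and concave, and still maps $\mathcal I$ into its interior. So it has a single fixed point $\bar\zeta$ in $\mathcal I$, where $\Phi(\zeta)-\zeta$ changes from positive to negative. By continuity, $\bar\zeta$ is the slope of the eigenvector for $\Lambda(\bar v)$.

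Taking upper and lower limits in $\zeta_{k+1}=\Phi(\zeta_k)+o(1)$ gives $\zeta_k\to\bar\zeta$. Thus $a_{k+1}/a_k\to\Lambda(\bar v)$, and $\rho_kJ_k/a_k$ has a positive limit. Since $\rho_{k+1}/\rho_k$ and $h_{k+1}/h_k$ tend to ω, the stated limits follow.

*Step 3: starting points.* The conditions on $v_0$ are open in the interior of Ω, so it suffices to find one such point. For small $\epsilon'>0$, let $v'$ be the KKT point with multipliers $y^*-\epsilon'd^*$ and $z^*_{\mathcal A}-\epsilon'Ed^*$. Then
$$\Gamma(v')-\ell_*=\kappa\epsilon'+O(\epsilon'^2)>0 .$$

In each pair $(s_i,z_i)$ of $v'$, replace the zero member so that the product equals a small $\mu'>0$. The new point has $H_1=O(\mu')$, so it lies in a set Ω with a possibly smaller fixed $\gamma_2$. Proposition 2 and (9) hold for every $\gamma_2>0$. Apply them with $\rho=\mu'$, $j=\lceil\log^2\mu'\rceil$ and $\alpha=1$. As $\mu'\to0$, the resulting point satisfies
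$$v_0\to v',\qquad H(v_0)=\mu'\,(0,d(v'),0,e)+o(\mu').$$

In this limit $a\to\Gamma(v')-\ell_*>0$, the slope ζ tends to $\varkappa+O(\epsilon')$, and η tends to $O(\epsilon')$. So (16) holds if first $\epsilon'$ and then $\mu'$ is small. Finally, (2) implies $\gamma_2\ell_*<\sqrt m$, so $v_0$ is interior to Ω. □

We can now answer the question of the introduction in terms of σ and δ alone.

**Theorem 3.** *Let σ and δ be constants satisfying (2), and consider the condition*
$$\delta^2<\sigma(2\sigma-1)\ \ \text{(Rule 1)},\qquad\qquad \sigma^2+\delta^2>\tfrac14\ \ \text{(Rule 2)}. \tag{18}$$

(a) *If (18) holds, then $\{J_k\}$ is bounded along every run converging to a KKT point that satisfies A1–A3.*

(b) *If the opposite strict inequality holds, there is a strictly feasible linear program with one equality constraint on which, for every $\chi>0$, $J_k$ grows geometrically from a nonempty open set of starting points.*

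(c) *If $\omega<1/2$, such an open set exists for every problem with affine constraints that has a KKT point satisfying A1–A3 at which the multiplier $z$ is not unique.*

**Proof.** (a) Condition (18) says that $1-\omega+\omega\varkappa<\omega$. Apply (10) and Theorem 1.

(b) For $\epsilon>0$ consider
$$\min e^Tx,\qquad x_1+\dots+x_{m-1}-\epsilon x_m=0,\qquad x\ge0 .$$
Its only solution is $x^*=0$. Here A2 holds, A3 is void, $E=(-1,\dots,-1,\epsilon)^T$, and the multipliers are $z=e+Ey\ge0$. Moreover
$$\Gamma=\Big|\sum_iE_i/z_i\Big|,\qquad \psi=\frac{(\sum_iE_i/z_i)^2}{m\sum_i(E_i/z_i)^2}.$$
For $\epsilon=0$, the equation $\Gamma=\ell_*$ has the simple root $y=1-(m-1)/\ell_*$, with $z>0$ and $\psi=1-1/m$. This root persists for small $\epsilon>0$. Taking $m$ large and then ε small brings Λ as close as we wish to $1-\omega+\omega\varkappa>\omega$. Apply Theorem 2.

(c) With affine constraints, A1–A3 hold at all strictly complementary multipliers of $x^*$. These form a relatively open convex set, whose relative boundary is nonempty because $E\ne0$.

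The function $\sum_{\mathcal A}\log z_i$ tends to $-\infty$ at that boundary, so Γ is unbounded. For each $\epsilon>0$, the function $\sum_{\mathcal A}\log z_i-\epsilon\sqrt{1+\|y\|^2}$ attains its maximum on the set, and $\Gamma\le\epsilon$ there. Hence Γ takes the value $\ell_*$. Since $\Lambda\ge1-\omega>\omega$, Theorem 2 applies. □

Under Rule 1, (18) fails for every $\sigma\le1/2$ and follows from (2) whenever $\sigma\ge(\sqrt5-1)/2$. Under Rule 2 with $\omega=0.1$, each outer step of the runs in Theorem 2 eventually needs about nine times as many inner iterations as the one before. When equality holds in (18), Theorem 1 shows that the growth is at most subexponential. We do not decide boundedness in that case.

## 5. Superlinear convergence with a fixed penalty

For a nonsingular solution, [2, Theorem 5(c)] obtains superlinear convergence from parameters such as $\sigma=h^\xi$, $0<\xi<1$, and $\delta=O(h)$. At a degenerate solution this choice is expensive unless the multiplier is an analytic center.

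**Proposition 5.** *Assume A1–A3 and $\Gamma^*>0$. If $v\to v^*$ in Ω with $\sigma/h\to\infty$ and $\delta/\sigma\to0$, then $hJ\to\infty$, where $J=\infty$ is allowed.*

**Proof.** Fix $L$. Since $K=O(h)$, we have $(I-K)^j\succeq cI$ for $j\le L/h$. By (7), $\|r^j\|\ge c\sigma h-O(h^2)$ for all these $j$. This eventually exceeds $\delta h$. □

The remedy is to keep $\delta/\sigma$ fixed and, when necessary, to push Γ well below the resulting value of ℓ. As in [13], we attempt a fast step first and fall back on a safe one.

Use Rule 2. Fix $\xi\in(0,1)$, $0<q<1/(1+\gamma_2)$ and
$$0<\bar\sigma\le\frac{\gamma_1\gamma_2}{2m(1+\gamma_2)}. \tag{19}$$
Each outer iteration factorizes $G$ once and proceeds as follows.

1. *Fast step.* Run (4) with $\sigma=\min\{\bar\sigma,h^\xi\}$ and $\delta=q\sigma$. Give up if some $r^j$ with $j\ge2$ fails the test (5) and has $\|r^j\|>\frac12\|r^{j-1}\|$. If the test is passed and $\alpha=1$ is acceptable, take that step.
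2. *Safe step.* Otherwise take the step of Section 2 with $\sigma=\bar\sigma$ and $\delta=q\bar\sigma/2$.

This requires no knowledge of $\mathcal A$, $\mathcal N$ or Γ.

**Theorem 4.** *Suppose this method generates a bounded infinite sequence with $h_k\to0$, all of whose limit points satisfy A1–A3 with $t_*<2/5$. Then:*

(a) *only finitely many steps are safe steps;*

(b) *the sequence converges, and $h_{k+1}=O(h_k^{1+\xi})$;*

(c) *as $\varepsilon\to0$, reaching $h_k\le\varepsilon$ takes $O(\log\log(1/\varepsilon))$ factorizations and $O(\log(1/\varepsilon))$ inner iterations in total.*

*The hypotheses hold for every starting point in Ω sufficiently near a KKT point that satisfies A1–A3, $t_*<2/5$ and $\Gamma^*<q\sqrt m/2$.*

**Proof.** The limit points form a compact set of KKT points. By a finite covering, the estimates of Section 3 hold for large $k$ with uniform constants and $t=2/5$.

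A fast attempt halves the residual until it ends, and $r^1=O(h)$. It therefore uses $O(\log(1/h))$ iterations. If it is not given up, then $\Delta y=\chi\sum_jr^j=O(h)$, and so $\Delta v=O(h)$. Since $h^2=o(\rho)$, Proposition 3(a) shows that the unit step is then acceptable.

Safe steps have lengths bounded away from zero. Hence $h_k$ decreases geometrically. As $\Delta x_k=O(h_k)$, the sequence $\{x_k\}$ converges, and all limit points share the same $\mathcal A$ and $E$.

(a) Suppose there are infinitely many safe steps. The quantity $\Psi=\sum_{i\in\mathcal A}\log z_i$ is bounded along the sequence, and a fast step changes it by $O(h)$.

For a safe step put $\hat y=\hat y^J$ and $\pi=Z_{\mathcal A}^{-1}E\hat y$. Since $0\preceq I-K\preceq I$,
$$\sum_{i\in\mathcal A}w_i\pi_i^2=\hat y^TE^TDE\hat y=\rho\,\hat y^T\big(I-(I-K)^J\big)d\le\rho\,d^T\hat y=\rho\,e^T\pi .$$
By (1) and (19), $\rho\le w_i/(2\sqrt m)$ for all $i$. Hence $\|\pi\|^2\le e^T\pi/(2\sqrt m)$, and in particular $\|\pi\|\le1/2$. Using (8) and $\log(1+\tau)\ge\tau-\tau^2$ for $|\tau|\le1/2$, we obtain
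$$\Psi^+-\Psi\ge\tfrac\alpha2\,d^T\hat y-O(h).$$
Since $d^T\hat y\ge0$ and $\sum h_k<\infty$, it follows that $d^T\hat y\to0$ along the safe steps.

By the definition of $\hat y$, we have $\|\hat y\|^2\le\chi\rho J\,d^T\hat y$, and $\rho J=O(1)$ by Proposition 3(b). So $\hat y\to0$. By (7) and the stopping test of the safe step,
$$\Gamma\le q\sqrt m/2+o(1) \tag{20}$$
at the iterates where a safe step is taken.

Now consider the fast attempt at such an iterate. There $\delta h=q\sqrt m\,\rho$ and $h^2=o(\rho)$. So (7) and (20) give $\|\Pi r^j\|\le(\frac12+o(1))\delta h$. If $r^j$ with $j\ge2$ fails the test, then
$$\Big(\frac{\sqrt3}2-o(1)\Big)\|r^j\|\le\|(I-\Pi)r^j\|\le\frac25\|r^{j-1}\| .$$
As $4/(5\sqrt3)<1/2$, the attempt is not given up when $k$ is large. The fast step is then taken, a contradiction.

(b) Eventually all steps are fast and of size $O(h_k)$, so the sequence converges. By (9),
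$$h_{k+1}\le(1+q)h_k^{1+\xi}+O(h_k^2).$$

(c) By (b), $\log(1/h_k)$ eventually grows at least geometrically. So there are $O(\log\log(1/\varepsilon))$ indices with $h_k>\varepsilon$, and the sum of $\log(1/h_k)$ over them is $O(\log(1/\varepsilon))$.

For the last assertion, (20) holds throughout a neighborhood of the given point. The argument above shows that the fast step is taken at all nearby points of Ω, with $\Delta v=O(h)$ and $h^+\le h/2$. A run started close enough therefore stays close and converges to a nearby KKT point with the same $x^*$. There A1–A3 and $t_*<2/5$ hold by continuity. □

## 6. Conclusions

At a degenerate solution satisfying A1–A3, the contraction factor of Hestenes' scheme does not determine its cost inside the Newton IP method. The cost depends on whether the barrier gradient of the multiplier set fits within the stopping tolerance and, if it does not, on how fast the excess disappears.

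For constant parameters this gives the thresholds (18), which involve neither the penalty nor the dimension. Small constant centering parameters and tolerances lie on the unfavorable side. Under the hypotheses of Theorem 4, the two-stage rule of Section 5 converges superlinearly with a fixed penalty and logarithmic total inner work.
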